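# A Short Path from Learning to Arithmetic Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

An *exact learner* identifies an unknown polynomial by asking for its values and proposing hypotheses. Volkovich proved that an efficient deterministic exact learner for any class of arithmetic circuits yields an explicit multilinear polynomial that is exponentially hard for that class. This note gives:

1. A shorter proof of this theorem, for every class and every field. Its only tool is that a homogeneous linear system with fewer equations than unknowns has a non-zero solution.
2. A complete proof, by the same argument, of the companion result that learners with few queries yield rigid matrices.

## 1 Introduction

A function that defeats a learning algorithm must lie outside the class that the algorithm learns. Over the Boolean cube, such a function can be built one value at a time. The values of a multilinear polynomial over a field depend on one another, and the proof of Volkovich [Vol15] spends most of its effort tracking these dependencies. We show that they need not be tracked.

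### 1.1 Arithmetic Circuits

An arithmetic circuit over a field $\mathbb{F}$ builds a polynomial from variables and constants using $+$ and $\times$ gates. Its *size* is its gate count. A polynomial is *multilinear* if it has degree at most one in each variable. Throughout, $\mathbb{F}$ is an arbitrary field and $\mathcal{C}$ is an arbitrary class of circuits over it. No closure properties are assumed.

### 1.2 Exact Learning

We use Angluin's model [Ang88], with the conventions of [Vol15]. A deterministic learner questions a teacher about a target $f$ in two ways:

- A *membership query* is a point $\bar a\in\mathbb{F}^n$. The legal reply is $f(\bar a)$.
- An *equivalence query* is a hypothesis $h:\mathbb{F}^n\to\mathbb{F}$. If $h$ agrees with $f$ everywhere, the learner has succeeded. Otherwise, any point $\bar b$ with $f(\bar b)\ne h(\bar b)$ is a legal reply.

Hypotheses may have any representation that can be evaluated in polynomial time. We regard the learner's final output as one more equivalence query. A malformed query ends the run.

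The class $\mathcal{C}$ is *exactly learnable* if some learner succeeds on every target from $\mathcal{C}$, under all legal replies, in time polynomial in $n$ and the size of the target.

### 1.3 Circuit Lower Bounds

As in [Vol15], a family of multilinear polynomials is *explicit* if its $n$-variate member can be computed deterministically in time $2^{\mathcal{O}(n)}$, with field operations at unit cost. Bit complexity is addressed in Section 5.

### 1.4 Matrix Rigidity

A matrix is *$(r,s)$-rigid* if changing at most $s$ entries in each row cannot bring its rank to $r$ or below. The notion goes back to Valiant [Val77].

### 1.5 Our Results

Our contribution is a simpler proof of the following theorem.

**Theorem 1** ([Vol15, Theorem 1])**.** *Suppose that an arithmetic circuit class $\mathcal{C}$ over $\mathbb{F}$ is exactly learnable. Then there is an explicit family of multilinear polynomials $P_n\in\mathbb{F}[x_1,\ldots,x_n]$, one for every $n$, such that every circuit from $\mathcal{C}$ computing $P_n$ has size $2^{\Omega(n)}$.*

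The argument also proves the next theorem, whose proof is outlined in [Vol15].

**Theorem 2** ([Vol15, Theorem 4])**.** *Let $\mathcal{C}_{(r,s)}$ consist of the forms $\bar x^tM\bar y$ for which $M\in\mathbb{F}^{m\times n}$ is not $(r,s)$-rigid. If this class has a polynomial-time exact learner that asks fewer than $mn$ queries before its final output, then an $(r,s)$-rigid $m\times n$ matrix can be constructed in time $\mathrm{poly}(m,n)$.*

### 1.6 Techniques

We act as an honest teacher for a polynomial $P$, initially zero. When we need to refute a hypothesis, we may add to $P$ a polynomial that vanishes on all the points seen so far. Such a change leaves every earlier reply valid.

The overall strategy of diagonalizing against the learner is that of [Vol15]. Two choices make the proof shorter. First, we store a polynomial, whereas [Vol15] stores independent constraints and interpolates at the end. Second, the unknowns in our linear system are the values on $\{0,1\}^n$. A non-zero solution therefore supplies both the change to $P$ and the counterexample.

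| Task | [Vol15], Lemmas 2.5 and 3.1 | This note |
|---|---|---|
| Answer a membership query | Test linear dependence, then treat two cases | Evaluate $P$ |
| Find a counterexample | Tensor decomposition of an evaluation matrix, multiplicativity of rank, exchange property, search of the cube | Take a non-zero coordinate of a solution |
| Obtain the hard polynomial | Extend to $2^n$ independent points, then interpolate | Output $P$ |
| Verify the replies | An independence invariant and three cases | Values at past points never change |

### 1.7 Related Work

Fortnow & Klivans [FK09] derived circuit lower bounds from learning algorithms, and Harkins & Hitchcock [HH13] strengthened the result for exact learning. Klivans, Kothari & Oliveira [KKO13] gave the direct diagonalization in the Boolean setting. See [GNO26, Section 7] for a recent survey of lower bounds from learning. The closest work is [Vol15], which contains the only earlier proof of Theorem 1 known to us.

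Our ingredients are classical. Heintz & Schnorr [HS80] and Agrawal [Agr05] obtain a hard polynomial by solving for one that vanishes on a hitting set, and [Vol15] also builds on their idea. Lemma 2.1 below is their step written in the Lagrange basis. The same step is a standard adversary argument against membership queries. For instance, it is applied to bilinear forms in [AGM26, Section 3.3]. Adding a polynomial that vanishes at all previous points is the update rule of Newton interpolation. We claim only the resulting simplification of the proof.

### 1.8 Organization

Section 2 proves the one algebraic fact we need. Sections 3 and 4 prove Theorems 1 and 2, respectively. Section 5 contains remarks on the model and an open question.

## 2 Preliminaries

For $\bar b\in\{0,1\}^n$, let
$$\delta_{\bar b}(\bar x)\triangleq\prod_{i:\,b_i=1}x_i\prod_{i:\,b_i=0}(1-x_i).$$
This multilinear polynomial equals $1$ at $\bar b$ and $0$ on the rest of $\{0,1\}^n$.

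**Lemma 2.1.** *Given $S\subseteq\mathbb{F}^n$ with $|S|<2^n$, one can find in time $2^{\mathcal{O}(n)}$ a multilinear polynomial $Q$ and a point $\bar b\in\{0,1\}^n$ such that $Q$ vanishes on $S$ and $Q(\bar b)\neq0$.*

*Proof.* Write $Q=\sum_{\bar b}c_{\bar b}\,\delta_{\bar b}$. Vanishing on $S$ imposes $|S|<2^n$ homogeneous linear equations on the $2^n$ unknowns $c_{\bar b}$. Find a non-zero solution by Gaussian elimination, and take the first $\bar b$ with $c_{\bar b}\ne0$. Then $Q(\bar b)=c_{\bar b}\neq0$. □

## 3 From Learning to Lower Bounds

Let $\mathcal{A}$ be an exact learner for $\mathcal{C}$. Since it runs in polynomial time, there is a constant $\ell$ with the following property:

> $(\ast)$ If $s\ge n\ge2$ and an $n$-variate multilinear target has a circuit of size at most $s$ in $\mathcal{C}$, then $\mathcal{A}$ presents a correct hypothesis within $s^\ell$ steps, whichever legal replies it receives.

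The learner may be told $n$, the size bound $s$ and the degree bound $n$.

> **Input:** $n\in\mathbb{N}$ and the learner $\mathcal{A}$.
> **Output:** a multilinear polynomial $P$.
>
> 1. Set $P\leftarrow0$ and $S\leftarrow\emptyset$.
> 2. Simulate $\mathcal{A}$ with $s=\lfloor2^{n/\ell}\rfloor$ for at most $2^n$ steps, handling its queries by Lines 3 and 4.
> 3. *Membership query $\bar a$:* reply $P(\bar a)$ and add $\bar a$ to $S$.
> 4. *Equivalence query $h$:* apply Lemma 2.1 to $S$ to get $Q$ and $\bar b$. If $P(\bar b)=h(\bar b)$, set $P\leftarrow P+Q$. In either case, reply $\bar b$ and add $\bar b$ to $S$.
> 5. When the simulation ends, output $P$.

**Algorithm 1:** Teaching a Moving Target

**Lemma 3.1.** *Suppose that $s=\lfloor2^{n/\ell}\rfloor\ge n\ge2$. Then Algorithm 1 runs in time $2^{\mathcal{O}(n)}$ and outputs a multilinear polynomial that has no circuit of size at most $s$ in $\mathcal{C}$.*

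*Proof.* There are at most $2^n$ queries, and each adds at most one point to $S$. Hence $|S|<2^n$ whenever a query arrives, and Lemma 2.1 applies. The polynomial $P$ stays multilinear, and each query takes time $2^{\mathcal{O}(n)}$ to handle. This gives the running time.

Each reply is legal for $P$ at the moment it is given. For Line 3 this is immediate. In Line 4, either $P(\bar b)\ne h(\bar b)$ already, or adding $Q(\bar b)\neq0$ makes it so.

The legality of a reply depends only on the value of $P$ at the point then added to $S$. That value never changes again, because every later $Q$ vanishes on $S$. So all the replies are legal for the final $P$.

The simulation is therefore a legal run of $\mathcal{A}$ on the final $P$, and no correct hypothesis appears within $2^n\ge s^\ell$ steps. By $(\ast)$, $P$ has no circuit of size at most $s$ in $\mathcal{C}$. □

*Proof of Theorem 1.* The hypothesis of Lemma 3.1 holds for all but finitely many $n$. For each such $n$, let $P_n$ be the output of Algorithm 1. It requires size greater than $2^{n/\ell}$. For the finitely many exceptions, take $P_n=x_1\cdots x_n$. The algorithm is deterministic and produces all $2^n$ coefficients in time $2^{\mathcal{O}(n)}$, so the family is explicit. □

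## 4 From Learning to Rigidity

For matrices, only Lemma 2.1 needs to be replaced.

*Proof of Theorem 2.* Let $S\subseteq\mathbb{F}^m\times\mathbb{F}^n$ have fewer than $mn$ elements. The homogeneous equations $\bar u^tB\bar v=0$, for $(\bar u,\bar v)\in S$, have a non-zero solution $B\in\mathbb{F}^{m\times n}$. Choose $i,j$ with $B_{ij}\ne0$. Then $Q=\bar x^tB\bar y$ vanishes on $S$ and is non-zero at the pair of standard basis vectors $\bar b=(e_i,e_j)$.

Run Algorithm 1 with this choice of $Q$ and $\bar b$. Stop the simulation when the learner halts, reaches its polynomial time bound, or has had $mn$ queries handled, counting its final output. Then $|S|<mn$ whenever a query arrives, and the total time is $\mathrm{poly}(m,n)$.

The output is a sum of bilinear forms, so $P=\bar x^tM\bar y$ for some $M$. As in Lemma 3.1, every reply is legal for the final $P$ and every hypothesis is refuted. If $M$ were not $(r,s)$-rigid, the learner would have presented a correct hypothesis within these limits. Hence $M$ is $(r,s)$-rigid. □

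## 5 Discussion & Open Questions

The proof of Theorem 1 also covers two common variations of the model.

*Bit complexity.* Over a fixed finite field, counting bit operations changes nothing. Over $\mathbb{Q}$, suppose that $(\ast)$ holds with steps counted as bit operations. Then each point of $S$ has bit length $2^{\mathcal{O}(n)}$. Each $Q$ is computed from $S$ alone, and Gaussian elimination over $\mathbb{Q}$ can be carried out in polynomially many bit operations [Edm67]. Since $P$ is a sum of at most $2^n$ such polynomials, the algorithm uses $2^{\mathcal{O}(n)}$ bit operations.

*Extension fields.* Suppose that the learner works over an extension of $\mathbb{F}$ of degree at most $s^c$, given with a basis over $\mathbb{F}$. Each point of $S$ then imposes at most $s^c$ equations over $\mathbb{F}$. Take $s=\lfloor2^{n/(\ell+c)}\rfloor$ and simulate $s^\ell$ steps. Every system has at most $s^c(s^\ell-1)<2^n$ equations, so the proof applies and $P$ still has coefficients in $\mathbb{F}$.

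Volkovich asks whether exact learning implies black-box identity testing by a direct argument that also covers restricted circuit classes. Our proof does not settle this. Once $P$ has changed, the learner may receive non-zero values, so the argument does not show that $S$ is a hitting set. For which classes can a hitting set be extracted from such a simulation?
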